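# Needlets for inverse problems with a Chebyshev singular basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a function $f$ of one variable from $Y_\varepsilon=Kf+\varepsilon\dot W$. Thresholding methods need a system which is localised in space and coherent with the singular value decomposition (SVD) of $K$. Picard and Kerkyacharian exhibited such systems for the Fourier and Jacobi bases, and asked what can be done for other SVD bases. We show that oscillation alone implies localisation, up to logarithms and a change of density. Our main result concerns an arbitrary Chebyshev space of dimension $n$ and an arbitrary measure $\mu$ on the line: the *absolute value* of the orthogonal projection kernel has norm at most $23\log^{3/2}(n+1)$ on $\mathbb L_2(\mu)$. No smoothness, doubling property or differential equation is assumed. The proof uses the loops of a planar dimer model. It follows that every Chebyshev space of continuous functions on a compact subset of the line has projection constant $O(\log^{3/2}n)$. It also follows that every orthonormal Chebyshev basis carries a tight frame of band-limited needlets which, after one change of density, satisfy the $\mathbb L_p$ inequalities of wavelets up to logarithms. This covers orthogonal polynomials for all compactly supported measures, Sturm–Liouville bases, and the eigenfunctions of oscillatory kernels. When the singular values decay like a power, thresholding in this frame is adaptive and minimax up to logarithms, with losses and Besov balls taken with respect to the new density. Sections 1 and 2 state the results, Section 3 bounds the kernel and Section 4 builds the needlets. Section 5 is a memento on dimers.

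**Mathematics Subject Classification.** Primary 62G05, 41A50, 42C40. Secondary 15B48, 82B20.

**Keywords.** Inverse problems, needlets, Chebyshev systems, total positivity, projection constants, dimers.

## 1. Inverse models with an oscillating SVD

Let $\mu$ be a $\sigma$-finite measure on a Borel set $X\subset\mathbb R$, and let $\mathbb H=\mathbb L_2(\mu)$. All functions are real. Let $K$ be a compact injective operator from $\mathbb H$ to a Hilbert space $\mathbb K$. We observe
$$Y_\varepsilon=Kf+\varepsilon\dot W,$$
where $\dot W$ is a white noise on $\mathbb K$. If $Ke_i=b_ig_i$, $i\ge1$, is the SVD of $K$, this amounts to observing
$$Y_i=b_i\langle f,e_i\rangle+\varepsilon\xi_i,\qquad \xi_i\ \text{i.i.d. }N(0,1).$$

To recover local features of $f$, one looks for a localised system $(\psi_{jk})$ whose level $j$ involves only the $e_i$ with $i$ of order $2^j$. Section 2.2 of [16] leaves open whether such a system exists for a general SVD basis. We give a positive answer, in the sense of Theorem 2.1 below, under a hypothesis which only concerns signs.

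### 1.1. Chebyshev systems: three examples

**Definition 1.1.** Let $f_1,\dots,f_n$ be linearly independent functions on $X$. Their span $V$ is a *Chebyshev space* if the determinants
$$\det\big(f_i(x_l)\big)_{i,l\le n},\qquad x_1<\dots<x_n,$$
are all nonnegative or all nonpositive. When we write $V\subset\mathbb L_2(\mu)$, the $f_i$ are Borel, defined everywhere, and independent in $\mathbb L_2(\mu)$.

An orthonormal basis $(e_i)_{i\ge1}$ of $\mathbb L_2(\mu)$ is a *Chebyshev basis* if, for every $j\geq 0$, the space
$$V_j=\operatorname{span}\{e_i:\ i<2^{j+1}\}$$
is a Chebyshev space. We put $V_{-1}=\{0\}$.

These spaces are often called *weak* Chebyshev spaces, since the determinants may vanish. For continuous functions on an interval, and on finite sets, the condition says that every element of $V$ has fewer than $n$ sign changes [7], [10].

**Polynomials.** By Vandermonde's formula, the orthonormal polynomials of any measure with infinite compact support form a Chebyshev basis. The determinant condition survives a monotone change of variable and multiplication by a fixed nonnegative function. Hence the SVD basis of Wicksell's problem is a Chebyshev basis.

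**Vibrations.** The trigonometric system is a Chebyshev basis. By Sturm's theorem, so are the eigenfunctions of any regular Sturm–Liouville problem with separated boundary conditions.

**Totally positive operators.** Suppose that $K^*K$ has a continuous kernel $k$ on a compact interval. Suppose that $\det(k(x_i,y_l))\ge0$ for all increasing tuples $x,y$, with strict inequality when $x=y$ is interior. By Kellogg's theorem on such *oscillatory* kernels, the SVD basis of $K$ is a Chebyshev basis [7], [17]. In this example the $e_i$ are usually not explicit.

### 1.2. Earlier constructions

The wavelet-vaguelette decomposition [5] applies to operators which are nearly diagonal on ordinary wavelets. Meyer wavelets serve the Fourier basis [9]. The needlets of Petrushev and Xu [15] serve the Jacobi basis [13], [16]; see [22] for recent orthonormal polynomial wavelets. Coulhon, Kerkyacharian and Petrushev [4] extended needlets to doubling Dirichlet spaces with Gaussian heat kernel bounds. These constructions rest on quantitative analytic information about the operator or its eigenfunctions.

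For an arbitrary measure, Fischer and Prestin [6] built wavelets from kernel polynomials, within an $\mathbb L_2$ theory. For splines of fixed order and Lebesgue measure, Shadrin [21] bounded the orthogonal projection in $\mathbb L_\infty$ independently of the knots.

The closest precedent for our main inequality comes from another field. Schild, Rao and Srivastava [20] proved that, in every weighted graph with $n$ vertices, the entrywise absolute value of the transfer-current projection has norm $O(\log^2n)$. For general Chebyshev spaces we know of no earlier bound better than the trivial order $\sqrt n$.

### 1.3. The localisation theorem

Let $V\subset\mathbb L_2(\mu)$ have an orthonormal basis $f_1,\dots,f_n$. The orthogonal projection $P$ onto $V$ has kernel $P(x,y)=\sum_if_i(x)f_i(y)$. We write $|P|$ for the integral operator with kernel $|P(x,y)|$.

**Theorem 1.2.** *Let $V\subset\mathbb L_2(\mu)$ be a Chebyshev space of dimension $n$.*

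1. *We have*
$$\big\||P|\big\|_{\mathbb L_2(\mu)\to\mathbb L_2(\mu)}\le23\log^{3/2}(n+1).\tag{1}$$
2. *The space $V$ has an orthonormal basis $\varphi_1,\dots,\varphi_n$ such that, for all $u\in\mathbb R^n$,*
$$\Big\|\sum_tu_t|\varphi_t|\Big\|_{\mathbb L_2(\mu)}\le46\log^2(n+1)\,\|u\|_{\ell_2}.\tag{2}$$

Inequality (2) with constant 1 would mean that the $\varphi_t$ have disjoint supports. A first consequence concerns uniform approximation.

**Corollary 1.3.** *Let $X\subset\mathbb R$ be compact and let $V\subset C(X)$ be a Chebyshev space of dimension $n$. There is a linear projection of $C(X)$ onto $V$ of norm at most $69\log^{3/2}(n+1)$.*

**Remarks:**

1. For trigonometric polynomials, the norm in (1) is the Lebesgue constant, of order $\log n$, and no projection does better in $C(X)$ (see [3]). So the best exponent in (1) and in Corollary 1.3 lies between $1$ and $3/2$. We do not determine it.

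2. For a general $n$-dimensional space, the bound corresponding to Corollary 1.3 is the $\sqrt n$ of Kadec and Snobar [11]. The corollary applies, with the same constant, to polynomials on any compact subset of the line and to sums of $n$ prescribed real exponentials.

3. The count of sign changes cannot be relaxed by a factor 2. Let $2n$ be a power of 2, and let $H$ be the symmetric orthogonal Sylvester–Hadamard matrix of that size. Then $P=(I+H)/2$ is a projection of rank $n$, and the vectors of its range have fewer than $2n$ sign changes. Yet $\||P|\|\ge(2n-1)/(2\sqrt{2n})$. $\diamond$

## 2. NEED-VD in a Chebyshev scenario

### 2.1. The needlets

Given a positive function $w\in\mathbb L_2(\mu)$, we put
$$\|f\|_p=\|f/w\|_{\mathbb L_p(w^2\mu)},\qquad1\le p\le\infty.\tag{3}$$
This *change of density* leaves the $\mathbb L_2$ norm unchanged, and $|\langle f,g\rangle|\le\|f\|_p\|g\|_{p'}$ for conjugate exponents.

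**Theorem 2.1.** *Let $(e_i)$ be a Chebyshev basis of $\mathbb L_2(\mu)$. Let $w_0>0$ have $\mathbb L_2(\mu)$ norm one, and let $0<\delta<1$. There exist a function $w\ge w_0$ with $\|w-w_0\|_{\mathbb L_2(\mu)}\le\delta$, and functions $\psi_{jk}$, $j\ge0$, $1\le k\le N_j\le6\cdot2^j$, with the following properties.*

1. *(Coherence.) For each $j$, the $\psi_{jk}$ form a tight frame, with constant 1, of $\operatorname{span}\{e_i:2^j\le i<2^{j+1}\}$. In particular the whole family is a tight frame of $\mathbb L_2(\mu)$.*
2. *(Localisation.) With $L_j=C\delta^{-1}(j+1)^6$, where $C$ is absolute,*
$$\|\psi_{jk}\|_1\le L_j2^{-j/2},\qquad\Big\|\sum_k|\psi_{jk}|\Big\|_\infty\le L_j2^{j/2}.\tag{4}$$

*Consequently, for all $1\le p\le\infty$,*
$$\Big\|\sum_ku_k\psi_{jk}\Big\|_p\le L_j\,2^{j(\frac12-\frac1p)}\|u\|_{\ell_p},\tag{5}$$
$$2^{j(\frac12-\frac1p)}\big\|(\langle f,\psi_{jk}\rangle)_k\big\|_{\ell_p}\le L_j\|f\|_p.\tag{6}$$

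**Remarks:**

1. Apart from the factor $L_j$, (5) and (6) are the synthesis and analysis inequalities of ordinary wavelets. When $b_i\sim i^{-\nu}$, property 1 gives the coherence condition (10) of [16].

2. Localisation here means concentration on a small set. By (4), the set where $|\psi_{jk}|>\eta2^{j/2}w/L_j$ has $w^2\mu$-measure at most $L_j^22^{-j}/\eta$. Its complement carries at most $\eta$ of $\int\psi_{jk}^2d\mu$. We do not claim that this set is an interval, nor any pointwise decay.

3. Some change of density is necessary. With $w=1$, (4) would give $\sum_{2^j\le i<2^{j+1}}e_i^2\le L_j^22^j$. This fails near the endpoints for Legendre polynomials.

4. The change can be made small. If $\mu$ is a probability and $w_0=1$, then $1\le w\le2$ outside a set of measure $\delta^2$. For functions vanishing on that set, $\|\cdot\|_p$ is within a factor 2 of the usual $\mathbb L_p(\mu)$ norm.

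5. By Schur's test, (4) bounds by $L_j^2$ the absolute value of the projection onto the $j$th block. So no choice of $w$ gives the conclusion if the blocks are of the Hadamard type described in Section 1.3. $\diamond$

### 2.2. Convergence results

We now fix $w$ and $(\psi_{jk})$ as in Theorem 2.1, and use the procedure of [16]. Put
$$\hat\beta_{jk}=\sum_i\frac{Y_i}{b_i}\langle\psi_{jk},e_i\rangle,\qquad\sigma_j=\max_{2^j\le i<2^{j+1}}b_i^{-1},\qquad t_\varepsilon=\varepsilon\sqrt{\log1/\varepsilon},$$
$$\hat f=\sum_{j=0}^J\sum_k\hat\beta_{jk}\,I\{|\hat\beta_{jk}|\ge\kappa t_\varepsilon\sigma_j\}\,\psi_{jk}.$$
We define Besov balls by approximation in the norms (3), rather than by needlet coefficients:
$$B^s_\pi(R)=\Big\{f\in\mathbb L_2(\mu):\ \inf_{g\in V_{j-1}}\|f-g\|_\pi\le R2^{-js}\ \text{ for all }j\ge0\Big\}.$$

**Theorem 2.2.** *Assume that the SVD basis of $K$ is a Chebyshev basis, and that $ci^{-\nu}\le b_i\le c'i^{-\nu}$ with $c,c',\nu>0$. Take $\kappa\ge6$ and $2^J\le t_\varepsilon^{-2/(2\nu+1)}<2^{J+1}$. Let $1\le\pi,p\le\infty$, $s>1/\pi$, $R>0$, and*
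$$\rho=\min\Big\{\frac{s}{s+\nu+\frac12},\ \frac{s-\frac1\pi+\frac1p}{s-\frac1\pi+\nu+\frac12}\Big\}.$$
*There is a constant $C$ such that, for all small enough $\varepsilon$,*
$$\frac{\varepsilon^\rho}{(\log1/\varepsilon)^{C}}\le\inf_{\tilde f}\sup_{f\in B^s_\pi(R)}\mathbb E\|\tilde f-f\|_p\le\sup_{f\in B^s_\pi(R)}\mathbb E\|\hat f-f\|_p\le(\log1/\varepsilon)^C\varepsilon^\rho,$$
*where the infimum is over all estimators and the norms are those of (3).*

The two exponents are the dense and sparse ones obtained in [16, Theorem 2.1] for the wavelet scenario. The estimator does not depend on $s,\pi,p$ or $R$. The proof is given in Appendix I.

## 3. Localisation of the projection kernel

We prove (1). The idea is to find a binary tree of intervals, each of which interacts little with its complement.

### 3.1. Discretization

Let us first check that it suffices to treat the following finite case.

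*$A$ is an $n\times M$ matrix of rank $n$ whose $n\times n$ minors are nonnegative, and $P$ is the orthogonal projection of $\mathbb R^M$ onto its row space.*

Assume (1) in this case, and call its right side $L$. Let $f_1,\dots,f_n$ be an orthonormal basis of $V$ with nonnegative determinants, and let $0\le g\in\mathbb L_2(\mu)$. Choose $h>0$ with $\int h^2d\mu=1$, and draw $x_1,x_2,\dots$ independently from $h^2\mu$. Put
$$F_a=\big(f_i(x_a)/h(x_a)\big)_{i\le n},\qquad\gamma_a=g(x_a)/h(x_a),\qquad G_M=\frac1M\sum_{a\le M}F_aF_a^T.$$
Almost surely $G_M\to I$. Arranged by increasing $x_a$, the columns $F_1,\dots,F_M$ form a matrix with nonnegative maximal minors. For $M$ large, the projection onto its row space has entries $M^{-1}F_a^TG_M^{-1}F_b$. Hence
$$\frac1{M^2}\sum_{a\ne b}|F_a^TG_M^{-1}F_b|\,\gamma_a\gamma_b\le\frac LM\sum_a\gamma_a^2.$$
Replacing $G_M^{-1}$ by $I$ changes the left side by at most $\|G_M^{-1}-I\|\,(M^{-1}\sum_a\|F_a\|\gamma_a)^2$, which tends to 0. The strong law for $U$-statistics gives $\langle|P|g,g\rangle\le L\|g\|^2$. Since the kernel $|P(x,y)|$ is symmetric and nonnegative, this is (1).

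### 3.2. A tree of intervals

We now work in the finite case. For $E\subset\{1,\dots,M\}$, let $P_E$ be the principal submatrix of $P$ on $E$, and put
$$v(E)=\sum_{x\in E,\ y\notin E}P(x,y)^2=\operatorname{tr}(P_E-P_E^2).$$
The sign of the minors is used only through the next proposition, which is proved in Section 5.

**Proposition 3.1.** *There are points $z_0,z_1,\dots,z_M=z_0$ on the sphere, and a random finite family of disjoint Jordan curves avoiding these points, with the following property. For $a<b$, let $E=\{a+1,\dots,b\}$, and let $D$ be the number of curves separating $z_a$ from $z_b$. Then*
$$\mathbb ED=2v(E),\qquad\mathbb E\,\zeta^D\le\exp\{2v(E)(\zeta-1)\}\quad\text{for all }\zeta>0.\tag{7}$$

The diagonal entries of $P$ lie in $[0,1]$ and add up to $n$. Going from left to right, we cut $\{1,\dots,M\}$ into consecutive *cells*, closing a cell as soon as its trace reaches 1. This gives $r\le n+1$ cells, each of trace at most 2.

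**Proposition 3.2.** *There is a binary tree of intervals, with root $\{1,\dots,M\}$ and with the cells as leaves, in which each internal node is the disjoint union of its two children and every node $E$ satisfies*
$$v(E)\le v_*:=8\log(n+1)+40.$$

*Proof.* Keep only the points $z_a$ which lie at ends of cells, and renumber them $0,1,\dots,r$. Let $D(a,b)$ be the number of curves separating $a$ from $b$, and put $d(a,b)=\frac12\mathbb ED(a,b)$. By (7), $d(a,b)$ is the value of $v$ on the union of the cells between $a$ and $b$. The function $D$, and hence $d$, satisfies the triangle inequality. Moreover $d(a,a+1)\le2$ and $d(0,r)=0$. Write $\ell=\log(n+1)$.

*Step 1.* We claim that if $a<b<c$, and $d(a,x)\ge m$ for all $b\le x\le c$, then
$$d(b,c)\le d(a,c)+d(a,b)-\tfrac54m+2\ell+7.\tag{8}$$

Call *inside* of a curve the side which does not contain $a$. Since the curves are disjoint, any two insides are nested or disjoint. For a point $x$, list the curves having $x$ inside, from the outermost to the innermost. Let $Q(x,y)$ be the number of curves having both $x$ and $y$ inside. These curves form a common initial segment of the lists of $x$ and of $y$. Comparing the lists of $b,b+1,\dots,c$ in turn, we get
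$$Q(b,c)\ge\min_{b\le x<c}Q(x,x+1)\ge\min_{b\le x<c}D(a,x)-\max_{b\le x<c}D(x,x+1).\tag{9}$$
By Jensen's inequality and (7), with $\zeta=e^{-1}$ and then $\zeta=e$,
$$\mathbb E\min_xD(a,x)\ge-\log\sum_x\mathbb Ee^{-D(a,x)}\ge2(1-e^{-1})m-\ell\ge\tfrac54m-\ell,$$
$$\mathbb E\max_xD(x,x+1)\le\log\sum_x\mathbb Ee^{D(x,x+1)}\le4(e-1)+\ell\le7+\ell.$$
Finally $2Q(b,c)=D(a,b)+D(a,c)-D(b,c)$, so $\mathbb EQ(b,c)=d(a,b)+d(a,c)-d(b,c)$. Taking expectations in (9) gives (8).

*Step 2.* Put $m=8\ell+36$, so that $v_*=m+4$. Suppose that $c\ge a+2$ and $d(a,c)\le v_*$. We show that there is $b$ with $a<b<c$, $d(a,b)\le v_*$ and $d(b,c)\le v_*$.

If $d(a,c)\le m+2$, then $b=a+1$ works, by the triangle inequality.

Otherwise, let $b$ be the smallest index such that $d(a,x)>m$ for all $b\le x\le c$. We have $b>a$ because $d(a,a)=0$, and $b<c$ because $d(a,c-1)>m$. By minimality $d(a,b-1)\le m$, so $d(a,b)\le m+2$. Then (8) gives
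$$d(b,c)\le d(a,c)-\tfrac m4+2\ell+9=d(a,c)\le v_*.$$

Starting from $(a,c)=(0,r)$ and splitting repeatedly produces the tree. $\square$

### 3.3. End of the proof of (1)

The tree may be very unbalanced, so we do not sum over its levels. For a set $S$ of cells, let $N(S)$ be the norm of the principal submatrix of $|P|$ on their union. We prove by induction on $\#S$ that
$$N(S)\le\sqrt2+\sqrt{v_*}\ \frac{\log\#S}{\log(3/2)}.\tag{10}$$

For one cell $E$, the Hilbert–Schmidt norm gives $N(S)^2\le\operatorname{tr}P_E^2\le2$.

Let $\#S\ge2$. Descend from the root, always into a child containing the larger number of cells of $S$. Stop at the first node $E$ containing at most $\frac23\#S$ of them; it contains more than $\frac13\#S$. Thus $E$ splits $S$ into two nonempty sets $S'$ and $S''$, each of size at most $\frac23\#S$. The block of $|P|$ between $S'$ and $S''$ has Hilbert–Schmidt norm at most $\sqrt{v(E)}$. Therefore
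$$N(S)\le\max\{N(S'),N(S'')\}+\sqrt{v_*},$$
and (10) follows.

Taking all the cells, and using $\ell=\log(n+1)\ge\log2$, we obtain
$$\||P|\|\le\sqrt2+\tfrac52\,\ell\sqrt{8\ell+40}\le23\,\ell^{3/2}.\qquad\square$$

### 3.4. Proof of Corollary 1.3

Let $L$ be the right side of (1). By compactness, choose a finite set $F\subset X$ such that $\sup_X|f|\le2\max_F|f|$ for all $f\in V$. The linear projections $T$ of $\mathbb R^F$ onto $V|_F$ form a convex set, and $\Lambda_T(x)=\sum_y|T_{xy}|$ is convex in $T$.

Suppose that $\max_x\Lambda_T(x)\ge\frac32L$ for every $T$. Then the convex set $\{z\in\mathbb R^F:z\ge\Lambda_T\text{ for some }T\}$ does not meet the open convex set $\{z:\max_xz_x<\frac32L\}$. Separating them gives a probability $\lambda$ on $F$ with $\int\Lambda_Td\lambda\ge\frac32L$ for every $T$.

Choose a probability $\mu\ge\frac34\lambda$ with full support in $F$, and let $T=P$ be the orthogonal projection in $\mathbb L_2(\mu)$. By (1),
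$$\tfrac98L\le\int\Lambda_Td\mu=\langle|P|1,1\rangle_{\mathbb L_2(\mu)}\le L,$$
a contradiction.

So some $T$ has norm less than $\frac32L$ on $\ell_\infty(F)$. Restricting to $F$, applying $T$, and extending to an element of $V$ gives a projection of norm at most $3L$. $\square$

## 4. Construction of the needlets

### 4.1. Random nodes: proof of (2)

We replace the cubature formula of the usual construction by random nodes. They are chosen by the algorithm which samples a determinantal process [8], also known as randomly pivoted Cholesky factorisation [2].

Put $U_1=V$. For $t=1,\dots,n$, let $P^t$ be the projection onto $U_t$, a space of dimension $d_t=n-t+1$. Draw $x_t$ from the probability $d_t^{-1}P^t(x,x)\,d\mu(x)$, and set
$$\varphi_t=\frac{P^t(x_t,\cdot)}{\sqrt{P^t(x_t,x_t)}},\qquad U_{t+1}=\{f\in U_t:f(x_t)=0\}.$$
Since $U_{t+1}$ is the orthogonal complement of $\varphi_t$ in $U_t$, the $\varphi_t$ form an orthonormal basis of $V$.

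**Lemma 4.1.** *Each $U_t$ becomes a Chebyshev space after multiplication by a function with values $\pm1$.*

*Proof.* By induction, it suffices to treat one step, starting from a Chebyshev space $U$ of dimension $d$ and a node $x$. Choose a basis of $U$ with $f_1(x)=\dots=f_{d-1}(x)=0$ and $f_d(x)=1$. Let $\chi(y)=-1$ for $y>x$, and $\chi(y)=1$ otherwise.

Take $y_1<\dots<y_{d-1}$, all different from $x$, and insert $x$ at its place. Expanding along the column of $x$ shows that the determinant of $f_1,\dots,f_d$ at these $d$ points equals $\det(\chi(y_l)f_i(y_l))_{i,l<d}$. The latter determinants therefore have a constant sign. They vanish if some $y_l$ equals $x$. $\square$

Multiplication by signs does not change $|P^t|$. So (1) gives $\||P^t|\|\le L:=23\log^{3/2}(n+1)$ for every $t$. Let $\mathbb E_t$ denote expectation given $x_1,\dots,x_{t-1}$. For every $g\in\mathbb L_2(\mu)$,
$$\mathbb E_t\langle|\varphi_t|,g\rangle^2=\frac1{d_t}\big\||P^t|g\big\|^2\le\frac{L^2}{d_t}\|g\|^2.\tag{11}$$

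We conclude with the exponential potential of Ahlswede and Winter [1]. Put
$$S_t=\sum_{i\le t}|\varphi_i|\otimes|\varphi_i|,\qquad\theta=L^{-2}\le1,\qquad\Phi_t=\operatorname{tr}(e^{\theta S_t}-I).$$
Each $|\varphi_t|\otimes|\varphi_t|$ is an orthogonal projection of rank one. The Golden–Thompson inequality $\operatorname{tr}e^{B+B'}\le\operatorname{tr}(e^Be^{B'})$, applied in the span of $|\varphi_1|,\dots,|\varphi_t|$, gives
$$\Phi_t\le\Phi_{t-1}+(e^\theta-1)\Big(1+\big\langle(e^{\theta S_{t-1}}-I)|\varphi_t|,|\varphi_t|\big\rangle\Big).$$
Apply (11) to the eigenvectors of the positive finite-rank operator $e^{\theta S_{t-1}}-I$, and use $e^\theta-1\le2\theta$. We get
$$\mathbb E_t\Phi_t\le(1+2/d_t)\Phi_{t-1}+2.$$
Since $\Phi_0=0$ and $\prod_{d\le n}(1+2/d)=(n+1)(n+2)/2$,
$$\mathbb Ee^{\theta\|S_n\|}\le1+\mathbb E\Phi_n\le1+n(n+1)(n+2)\le(n+1)^3.$$
By Markov's inequality, $\|S_n\|\le4L^2\log(n+1)$ with probability at least $n/(n+1)$. The map $u\mapsto\sum_tu_t|\varphi_t|$ has norm $\|S_n\|^{1/2}$, which proves (2). $\square$

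### 4.2. Dyadic blocks and change of density: proof of Theorem 2.1

Let $P_j$ be the projection onto $V_j$, and put $Q_j=P_j-P_{j-1}$. Let $(\varphi_{jt})_{t<2^{j+1}}$ be a basis of $V_j$ as in (2), and set
$$\eta_{jt}=Q_j\varphi_{jt}.$$
Then $\sum_t\eta_{jt}\otimes\eta_{jt}=Q_j$, so the $\eta_{jt}$ form a tight frame of the range of $Q_j$. Moreover $|\eta_{jt}|\le(|P_j|+|P_{j-1}|)|\varphi_{jt}|$. By (1) and (2), the operator
$$T_j:\ell_2\to\mathbb L_2(\mu),\qquad T_ju=\sum_tu_t|\eta_{jt}|,$$
has norm at most $B_j=C(j+1)^{7/2}$, with $C$ absolute.

We obtain one density for all levels by the classical iteration for positive operators (see [24]). Put $c_j=\delta/(8(j+1)^2)$, so that $\sum_jc_j\le\delta/4$. Define
$$S=\sum_j\frac{c_j}{B_j^2}T_jT_j^*,\qquad w_1=\sum_j\frac{c_j\,2^{-j/2}}{2B_j}\sum_t|\eta_{jt}|,\qquad w=\sum_{i\ge0}S^i(w_0+w_1).$$
The operator $S$ preserves nonnegative functions, and both $S$ and $w_1$ have norm at most $\delta/4$. Hence
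$$w\ge w_0,\qquad\|w-w_0\|_{\mathbb L_2(\mu)}\le\delta,\qquad\|w\|_{\mathbb L_2(\mu)}\le2.$$
Put $a_{jt}=\langle|\eta_{jt}|,w\rangle=(T_j^*w)_t$. From $w=w_0+w_1+Sw$ we obtain, almost everywhere,
$$\sum_ta_{jt}^2\le4B_j^2,\qquad\sum_t|\eta_{jt}|\le\frac{2B_j}{c_j}2^{j/2}w,\qquad\sum_ta_{jt}|\eta_{jt}|\le\frac{B_j^2}{c_j}w.\tag{12}$$

It remains to equalise the $\mathbb L_1$ norms. Let $r_{jt}=1+\lfloor2^ja_{jt}^2/B_j^2\rfloor$. The family $(\psi_{jk})_k$ consists of $r_{jt}$ copies of $\eta_{jt}/\sqrt{r_{jt}}$, for each $t$. It is still a tight frame of the range of $Q_j$, and by (12) it has at most $2^{j+1}+4\cdot2^j$ elements. Each of them satisfies
$$\|\psi_{jk}\|_1=a_{jt}/\sqrt{r_{jt}}\le B_j2^{-j/2}.$$
Using (12) again,
$$\sum_k|\psi_{jk}|=\sum_t\sqrt{r_{jt}}\,|\eta_{jt}|\le\sum_t\Big(1+\frac{2^{j/2}a_{jt}}{B_j}\Big)|\eta_{jt}|\le\frac{3B_j}{c_j}2^{j/2}w.$$
This proves (4).

The two inequalities in (4) give (5) for $p=1$ and $p=\infty$, and the other cases follow by interpolation. Inequality (6) is the dual of (5) for the conjugate exponent. $\square$

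## 5. Dimers: a memento

### 5.1. From minors to matchings

A *matching* of a graph is a set of edges without common vertices. If the edges carry weights, the weight of a matching is the product of the weights of its edges. We use Postnikov's parametrisation of the totally nonnegative Grassmannian [18], in the matching form of [19] and [14, Sections 4 and 7].

**Theorem 5.1 (Postnikov).** *Let $A$ be an $n\times M$ matrix of rank $n$ whose maximal minors $\det A_I$ are nonnegative. There exist a constant $c>0$ and a finite bipartite graph $G$ with positive edge weights, such that:*

1. *$G$ is embedded in a closed disc, and meets the boundary circle exactly in $M$ black vertices, labelled $1,\dots,M$ in cyclic order.*
2. *For $I\subset\{1,\dots,M\}$, consider the matchings which cover every interior vertex and cover exactly the boundary vertices in $I$. Their total weight is $c\det A_I$ if $\#I=n$, and is $0$ otherwise.*

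In [14], boundary vertices may also be white, and a white one belongs to $I$ when it is uncovered. Pushing it into the interior, and joining it to a new black boundary vertex by an edge of weight 1, gives the form above.

### 5.2. From matchings to loops: proof of Proposition 3.1

We use the standard superposition of two dimer configurations; see Kenyon [12]. Multiplying $A$ on the left by a matrix of positive determinant, we may assume that its rows are orthonormal. Then $P=A^TA$.

Place $G$ in a cap of the northern hemisphere, and its mirror image, with the colours exchanged, in the southern one. Join each boundary vertex $i$ to its image by a meridian edge of weight 1, which we call the $i$th *bridge*. We obtain a bipartite graph embedded in the sphere, which meets the equator only in the $M$ bridges. Let $z_a$ be a point of the equator between bridges $a$ and $a+1$, with indices modulo $M$.

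Draw a perfect matching $\mathcal M$ of this graph with probability proportional to its weight, and let $\mathcal I$ be the set of bridges it does not use. By Theorem 5.1 and the Cauchy–Binet formula, $\mathbb P(\mathcal I=I)=(\det A_I)^2$. Let $E=\{a+1,\dots,b\}$ and $N=\#(\mathcal I\cap E)$. By Cauchy–Binet again,
$$\mathbb E\,\zeta^N=\det\big(\mathrm{Id}+(\zeta-1)A_EA_E^T\big)=\prod_\lambda(1-\lambda+\lambda\zeta),\tag{13}$$
where $\lambda$ runs over the eigenvalues of $P_E$, all of which lie in $[0,1]$.

Let $\mathcal M'$ be an independent copy of $\mathcal M$, with corresponding count $N'$. The symmetric difference of $\mathcal M$ and $\mathcal M'$ is a union of disjoint simple cycles. These are our Jordan curves.

Orient the edges of $\mathcal M$ from black to white, and those of $\mathcal M'$ from white to black. This orients each cycle. Exchanging $\mathcal M$ and $\mathcal M'$ along one cycle reverses that cycle and preserves the product of the weights. Hence, given the cycles, their orientations are independent and uniform.

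Every bridge has its black end in the north. So $N-N'$ is the algebraic number of northward crossings, by the oriented cycles, of the equatorial arc from $z_a$ to $z_b$. A Jordan curve contributes $\pm1$ if it separates $z_a$ from $z_b$, and $0$ otherwise. Given the cycles, $N-N'$ is therefore a sum of $D$ independent symmetric signs. With (13), this gives
$$\mathbb E(\cos\theta)^D=\big|\mathbb Ee^{i\theta N}\big|^2=\prod_\lambda\big(1+2\lambda(1-\lambda)(\cos\theta-1)\big).$$
Both sides are polynomials in $\cos\theta$. Thus, for every $\zeta$,
$$\mathbb E\,\zeta^D=\prod_\lambda\big(1+2\lambda(1-\lambda)(\zeta-1)\big).$$
Recall that $\sum_\lambda\lambda(1-\lambda)=v(E)$. Differentiating at $\zeta=1$ gives the first part of (7). For $\zeta>0$ all the factors are positive, and $1+x\le e^x$ gives the second part. $\square$

## 6. Appendix I: Proof of Theorem 2.2

Once (5) and (6) are available, the argument follows classical lines. Constants may depend on everything except $\varepsilon$, $j$ and $f$. We write $a\lesssim b$ when $a\le C(\log1/\varepsilon)^Cb$.

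For a sequence $x$ indexed by level $j$, put $|x|_q=2^{-j/q}\|x\|_{\ell_q}$. Since $N_j\le6\cdot2^j$,
$$|x|_q\le C\,2^{j(\frac1\pi-\frac1q)_+}|x|_\pi,\qquad0<q\le\infty.\tag{14}$$

### 6.1. Upper bound

Let $f\in B^s_\pi(R)$ and $\beta_{jk}=\langle f,\psi_{jk}\rangle$, so that $f=\sum\beta_{jk}\psi_{jk}$. The $\psi_{jk}$ are orthogonal to $V_{j-1}$, so (6) gives
$$|2^{j/2}\beta_{j\cdot}|_\pi\le L_jR2^{-js}.\tag{15}$$

*Levels above $J$.* Put $s'=s-(\frac1\pi-\frac1p)_+$. By (5), (14) and (15), these levels contribute to the loss at most
$$C\sum_{j>J}L_j^22^{-js'}\lesssim\varepsilon^{s'/(\nu+1/2)}\le\varepsilon^\rho.$$

*The noise.* Since $\|\psi_{jk}\|_2\le1$, the variable $\hat\beta_{jk}-\beta_{jk}$ is centred Gaussian with variance at most $\varepsilon^2\sigma_j^2$, and $\sigma_j\le C2^{j\nu}$. Put
$$Z=\max_{j\le J,\,k}\frac{|\hat\beta_{jk}-\beta_{jk}|}{\varepsilon\sigma_j},\qquad\Omega=\Big\{Z\le\frac\kappa2\sqrt{\log1/\varepsilon}\Big\}.$$
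The maximum has at most $12\varepsilon^{-2}$ terms. Hence $\mathbb EZ^2\lesssim1$ and $\mathbb P(\Omega^c)\le24\,\varepsilon^{\kappa^2/8-2}\le24\,\varepsilon^2$.

Let $\Delta_{jk}$ be the difference between the thresholded coefficient and $\beta_{jk}$. On $\Omega^c$ we have $|\Delta_{jk}|\le3\varepsilon\sigma_jZ$. By (5), and because $\varepsilon2^{J(\nu+1/2)}\le1$, the levels $j\le J$ then contribute $\lesssim Z$. By Cauchy–Schwarz, $\mathbb E[Z\,I_{\Omega^c}]\lesssim\varepsilon\le\varepsilon^\rho$.

*The main term.* On $\Omega$, considering separately the kept and the killed coefficients, we have
$$|\Delta_{jk}|\le\min\{|\beta_{jk}|,\tfrac32\kappa t_\varepsilon\sigma_j\}.$$
Put $x=2^{j/2}\Delta_{j\cdot}$ and $q=(1-\rho)p$. By (14) and (15),
$$|x|_p\le|x|_\infty^\rho\,|x|_q^{1-\rho}\lesssim\big(\varepsilon2^{j(\nu+\frac12)}\big)^\rho\big(2^{-js+j(\frac1\pi-\frac1q)_+}\big)^{1-\rho}=\varepsilon^\rho2^{j\gamma},$$
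where
$$\gamma=\max\Big\{\rho\big(s+\nu+\tfrac12\big)-s,\ \ \rho\big(s-\tfrac1\pi+\nu+\tfrac12\big)-\big(s-\tfrac1\pi+\tfrac1p\big)\Big\}=0.$$
By (5), level $j$ contributes at most $L_j|x|_p\lesssim\varepsilon^\rho$. Summing over $j\le J$ ends the proof of the upper bound.

### 6.2. Lower bound

Put $a_j=\varepsilon/(20\max_{2^j\le i<2^{j+1}}b_i)$, which is of order $\varepsilon2^{j\nu}$. We use three facts:

- A function $f\in V_j$ with $\|f\|_\pi\le R2^{-js}$ belongs to $B^s_\pi(R)$.
- The Kullback divergence between the laws of the data under $f$ and $g$ is $\|K(f-g)\|^2/(2\varepsilon^2)$.
- The measure $w^2\mu$ has mass at most 4.

*The sparse exponent.* Since $\sum_k\|\psi_{jk}\|_2^2=2^j$, some $\psi=\psi_{jk}$ has $\|\psi\|_2^2\ge1/6$. By (5) and Hölder's inequality,
$$\|\psi\|_\pi\le L_j2^{j(\frac12-\frac1\pi)},\qquad\|\psi\|_p\ge\frac{\|\psi\|_2^2}{\|\psi\|_{p'}}\ge\frac{2^{j(\frac12-\frac1p)}}{6L_j}.$$
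Let $j$ be the largest integer with $a_jL_j2^{j(1/2-1/\pi)}\le R2^{-js}$. Then $2^{j(s-1/\pi+\nu+1/2)}$ equals $1/\varepsilon$ up to logarithmic factors.

The functions $0$ and $a_j\psi$ belong to the ball, and their divergence is at most $1/800$. By the two-point bound [23, Chapter 2], the minimax risk is at least
$$c\,a_j\|\psi\|_p\gtrsim\varepsilon2^{j(\nu+\frac12-\frac1p)}\gtrsim\varepsilon^{(s-1/\pi+1/p)/(s-1/\pi+\nu+1/2)}.$$

*The dense exponent.* For signs $\omega=(\omega_i)_{2^j\le i<2^{j+1}}$, put $f_\omega=a_j\sum_i\omega_ie_i$. Let $\lambda_j^2=2\log(24\cdot2^j)$. By Hoeffding's inequality, at least half of the $\omega$ satisfy $\max_k|\langle f_\omega,\psi_{jk}\rangle|\le a_j\lambda_j$. For these, (5) gives
$$\|f_\omega\|_\infty\le L_j\lambda_j2^{j/2}a_j.$$
A Hamming ball of radius $2^j/4$ contains at most a fraction $e^{-2^j/8}$ of the cube. So we can select at least $\frac12e^{2^j/8}$ of these $\omega$ at mutual Hamming distance at least $2^j/4$. Any two selected functions satisfy
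$$\|f_\omega-f_{\omega'}\|_p\ge\frac14\|f_\omega-f_{\omega'}\|_1\ge\frac{\|f_\omega-f_{\omega'}\|_2^2}{4\|f_\omega-f_{\omega'}\|_\infty}\ge\frac{a_j2^{j/2}}{8L_j\lambda_j},$$
and their divergence is at most $2^j/200$.

Let $j$ be the largest integer with $4L_j\lambda_j2^{j/2}a_j\le R2^{-js}$. Then the selected functions belong to the ball, and $2^{j(s+\nu+1/2)}$ equals $1/\varepsilon$ up to logarithmic factors. By Fano's lemma [23, Chapter 2], the minimax risk is
$$\gtrsim a_j2^{j/2}\gtrsim\varepsilon^{s/(s+\nu+1/2)}.\qquad\square$$

## References

[1] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory*, 48, 2002.

[2] Y. Chen, E. Epperly, J. Tropp and R. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.*, 78, 2025.

[3] E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.

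[4] T. Coulhon, G. Kerkyacharian and P. Petrushev. Heat kernel generated frames in the setting of Dirichlet spaces. *J. Fourier Anal. Appl.*, 18, 2012.

[5] D. L. Donoho. Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition. *Appl. Comput. Harmon. Anal.*, 2, 1995.

[6] B. Fischer and J. Prestin. Wavelets based on orthogonal polynomials. *Math. Comp.*, 66, 1997.

[7] F. R. Gantmacher and M. G. Krein. *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*. AMS Chelsea, 2002.

[8] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág. Determinantal processes and independence. *Probab. Surveys*, 3, 2006.

[9] I. M. Johnstone, G. Kerkyacharian, D. Picard and M. Raimondo. Wavelet deconvolution in a periodic setting. *J. R. Stat. Soc. Ser. B*, 66, 2004.

[10] R. C. Jones and L. A. Karlovitz. Equioscillation under nonuniqueness in the approximation of continuous functions. *J. Approx. Theory*, 3, 1970.

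[11] M. I. Kadec and M. G. Snobar. Certain functionals on the Minkowski compactum. *Mat. Zametki*, 10, 1971.

[12] R. Kenyon. Conformal invariance of loops in the double-dimer model. *Comm. Math. Phys.*, 326, 2014.

[13] G. Kerkyacharian, P. Petrushev, D. Picard and T. Willer. Needlet algorithms for estimation in inverse problems. *Electron. J. Stat.*, 1, 2007.

[14] T. Lam. Totally nonnegative Grassmannian and Grassmann polytopes. In *Current Developments in Mathematics 2014*. International Press, 2016.

[15] P. Petrushev and Y. Xu. Localized polynomial frames on the interval with Jacobi weights. *J. Fourier Anal. Appl.*, 11, 2005.

[16] D. Picard and G. Kerkyacharian. Estimation in inverse problems and second-generation wavelets. In *Proceedings of the International Congress of Mathematicians*, Madrid, 2006.

[17] A. Pinkus. Spectral properties of totally positive kernels and matrices. In *Total Positivity and its Applications*. Kluwer, 1996.

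[18] A. Postnikov. Total positivity, Grassmannians, and networks. arXiv:math/0609764, 2006.

[19] A. Postnikov, D. Speyer and L. Williams. Matching polytopes, toric geometry, and the totally non-negative Grassmannian. *J. Algebraic Combin.*, 30, 2009.

[20] A. Schild, S. Rao and N. Srivastava. Localization of electrical flows. In *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*, 2018.

[21] A. Yu. Shadrin. The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture. *Acta Math.*, 187, 2001.

[22] W. Themistoclakis and M. Van Barel. Orthonormal polynomial wavelets associated with de la Vallée Poussin-type interpolation on $[-1,1]$. arXiv:2602.20955, 2026.

[23] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[24] L. Weis. Integral operators and changes of density. *Indiana Univ. Math. J.*, 31, 1982.
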